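# OPTIMAL AVERAGE PERFORMANCE OF THE SPARSEST APPROXIMATION OVER ALL DICTIONARIES

Claude

*Autonomous unpublished manuscript*

□ *Let $d$ be uniformly distributed in a ball of an arbitrary norm on $\mathbb R^N$, and let errors be measured in a second arbitrary norm. We determine how well $d$ can be approximated by $K$ columns of the best dictionary with $M$ columns. Adding the volumes of tubes around $K$-dimensional subspaces gives a necessary condition on the tolerance. We prove that this condition is also sufficient, once $K$ is multiplied by an absolute constant and the tolerance by $O(\log\log(16N/K))$. For the $\ell_q$ fidelity norm, $2\le q<\infty$, the latter factor can be replaced by $O(\log q)$. For the Euclidean fidelity norm, we express the optimal performance through the covariance of the data and show that Orthogonal Matching Pursuit attains it. In contrast, $\ell_1$ penalization performs no better than principal component analysis, up to absolute constants, whatever the dictionary.*

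**Keywords** Average case approximation; Basis pursuit; Best $K$-term approximation; Convex bodies; Dictionary design; Kolmogorov widths; Small ball probabilities.

**AMS Subject Classification** Primary 41A46, 52A23; Secondary 60E15, 94A34.

## 1. INTRODUCTION

### 1.1. The Design of a Dictionary

Given an $N\times M$ matrix $A$, a norm $\|\cdot\|$ and a tolerance $\tau>0$, a sparsest approximation of $d\in\mathbb R^N$ solves

$$(\mathscr P_d):\qquad \text{minimize }\ell_0(u)\quad\text{subject to}\quad\|Au-d\|\le\tau,$$

where $\ell_0(u)$ counts the nonzero entries of $u$. We write $\mathrm{val}(\mathscr P_d)$ for the minimum, which is $+\infty$ if the constraint cannot be met.

Malgouyres and Nikolova [12] proposed to rate this model through the law of $\mathrm{val}(\mathscr P_d)$ when $d$ is uniform in a ball $D=\{x:\delta(x)\le\theta\}$ of another norm $\delta$. They had two purposes: to design $A$, and to compare $(\mathscr P_d)$ with its tractable substitutes. The first is the main subject of this article. Put

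$$\sigma_K(d,A)=\min_{\ell_0(u)\le K}\|Au-d\|,\qquad \mathrm{err}(K,M)=\inf_A\big(\mathbb E\,\sigma_K(d,A)^2\big)^{1/2},$$

where $A$ ranges over the matrices with at most $M$ columns. We do not require $\mathrm{rank}(A)=N$, which can be obtained by adding at most $N$ columns.

### 1.2. The First Moment Bound

Let $\mu$ be the law of $d$. For a subspace $E$, consider the tube $E^\tau=E+\{x:\|x\|\le\tau\}$, and set

$$w_K(\tau)=\sup_{\dim E\le K}\mu(E^\tau).$$

The data with a $K$-sparse solution form a union of at most $\binom MK$ tubes [12, Theorem 1]. Every dictionary therefore satisfies

$$\mathbb P(\mathrm{val}(\mathscr P_d)\le K)\le\binom MK w_K(\tau).\tag{1}$$

In particular, no dictionary serves half of the data at a tolerance below

$$\tau_*(K,M)=\inf\Big\{\tau>0:\binom MK w_K(\tau)\ge\frac12\Big\}.$$

For a fixed $A$, adding the measures of the distinct tubes is asymptotically exact as $\tau/\theta\to0$ [12, Theorem 2]. In that limit, however, almost no datum has a sparse solution. We ask whether (1) remains accurate, for a well chosen $A$, when most data do.

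There are two reasons for doubt. The $\binom MK$ tubes are generated by only $M$ vectors, so they cannot be placed freely. Moreover, one tube of exponentially small measure seems to say nothing about a typical datum.

### 1.3. Earlier Results on Average Approximation

For Euclidean errors and rotation invariant data, lower bounds valid for all dictionaries are given in [1, 8], and bounds together with constructions in [9, 13]. Sparse regression codes [18] attain the rate-distortion function of a white Gaussian source. Methods based on $\ell_0$ and on $\ell_1$ are compared in [14], for a Gaussian dictionary and by the replica method. Non-Euclidean norms are treated in [19], for the canonical basis.

For Gaussian measures and general norms, small ball probabilities are known to govern finite rank approximation [11] and quantization [6]. These results do not transfer to a convex body. Even for the mean of a norm, the comparison with the Gaussian of the same covariance can lose a factor $\sqrt{\log N}$ in either direction. We refer to [3] for this comparison, due to Eldan–Lehec and Bizeul–Klartag, and for its refinements. We know of no earlier converse to (1) for general $\delta$ and $\|\cdot\|$.

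### 1.4. Setting, Notation and Quoted Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants multiplying $K$ are integers. We write $|x|$ for the Euclidean norm, $\mathrm{dist}$ for the Euclidean distance, and $\|\cdot\|_B$ for the gauge of a closed symmetric convex set $B$. For $1\le K\le\min\{M,N\}$, put

$$L=\log\frac{eM}K,\qquad \Lambda=\log\min\Big\{\log\frac{16N}K,\ eT_2,\ eKL\Big\}\ \ge 1.$$

Then $\binom MK\le e^{KL}$. Here $T_2$ is the type 2 constant of $\|\cdot\|$, the least $T$ such that $\mathbb E\|\sum\pm x_i\|^2\le T^2\sum\|x_i\|^2$ for independent random signs. For the $\ell_q$ norm with $q\ge2$, one has $T_2\le\sqrt q$. For an integer $m\ge1$ we write $L_m=\log(em)$.

Besides Prékopa's theorem and elementary properties of entropy, we use three results.

**(Q1)** *The Kannan–Lovász–Simonovits inequality* [2, Theorem 1.1], whose proof builds on work of Song and Zhang. There is an absolute $\kappa\ge1$ such that, if $U$ has a log-concave density and $\mathrm{Cov}(U)\preceq \mathrm I$, then $\mathrm{Var}f(U)\le\kappa\,\mathbb E|\nabla f(U)|^2$ for every locally Lipschitz $f$.

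**(Q2)** *The slicing theorem* [10], with the classical reverse bound. There is an absolute $\kappa_0\ge1$ such that every even log-concave density $g$ on $\mathbb R^n$ with covariance $S$ satisfies
$$\kappa_0^{-n}\le g(0)\sqrt{\det S}\le\kappa_0^n.$$
Since $g(0)=\max g$, the entropy of $g$ is at least $\frac12\log\det S-n\log\kappa_0$.

**(Q3)** *Bounded Stein kernels* [7, Theorem 2.3 and Corollary 2.4], based on an estimate of Klartag. Let $Y$ follow a Gaussian law of covariance $\xi\mathrm I$, with any center, conditioned on a convex body. There is a field of symmetric matrices $0\preceq T\preceq\xi\mathrm I$ such that
$$\mathbb E\langle Y-\mathbb EY,g(Y)\rangle=\mathbb E\,\mathrm{tr}\big(T(Y)\nabla g(Y)\big)$$
for all smooth maps $g$, and hence by mollification for all Lipschitz maps.

### 1.5. Contribution of This Article

Our results hold in every dimension and for every norm $\delta$.

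- Theorem 1 shows that, for every fidelity norm and $M\ge CK$,
$$\frac{\mathrm{err}(CK,M)}{C\Lambda}\ \le\ \tau_*(K,M)\ \le\ \sqrt2\,\mathrm{err}(K,M).$$
The performance of the best dictionary can thus be read from the volume of a single tube. The factor $\Lambda$ never exceeds $\log\log(16N/K)$, and it is independent of the dimension for norms of type 2.

- Corollary 2 bounds the benefit of redundancy. Up to the factor $C\Lambda$, the performance of any dictionary is matched by one fixed subspace of dimension $CK\log(eM/K)$.

- Theorem 2 treats the Euclidean fidelity norm. It gives an explicit formula, and it compares $(\mathscr P_d)$ with the two algorithms singled out at the end of [12]. Orthogonal Matching Pursuit realizes the whole logarithmic benefit of redundancy, and $\ell_1$ penalization realizes none of it.

The geometric core consists of two dimension-free inequalities, Propositions 1 and 2.

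## 2. TYPICAL DATA AND A CONVEX SET OF SMALL MEASURE

### 2.1. Motivation

Suppose that a tube $B$ has measure $e^{-p}$. We first show that a typical datum lies within Euclidean distance $C\sqrt p$ of $B$. We then show that most of this remainder lies in a small multiple of $B$. The two statements use different Euclidean structures, given by the covariances of $D$ and of $D\cap B$. We begin by comparing them.

### 2.2. The Euclidean Distance to the Set

In this subsection we assume that $\mathrm{Cov}(d)=\mathrm I$ and that $B$ is a closed symmetric convex set with $\mu(B)\ge e^{-p}$. Let $S$ be the covariance of the uniform law on $D\cap B$, with eigenvalues $s_i$. Put $\alpha=(2\kappa_0)^8$.

**Lemma 1.** *We have*
$$\sum_{s_i<1/\alpha}\log\frac1{s_i}\le4p\qquad\text{and}\qquad\sum_{s_i>\alpha}\log s_i\le4p.$$

**Proposition 1.** *We have $\mathbb E\,\mathrm{dist}(d,B)^2\le20\alpha\kappa\,p$.*

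The proofs are in Appendices A.1 and A.2. For a Gaussian vector, Proposition 1 follows from Talagrand's inequality [16], with no convexity assumption. For a convex body, the concentration implied by (Q1) only gives a bound of order $p^2$. We reach the order $p$ by optimizing over Gaussian weights. Such weights are used for Euclidean small ball estimates in [4].

### 2.3. Absorbing a Euclidean Remainder

Call a closed symmetric convex set $B$ *normalized* if it contains a symmetric convex body whose uniform law has covariance $\mathrm I$. The support function of such a body is at least $1$ on the unit sphere. Hence

$$\|x\|_B\le|x|\qquad\text{if $B$ is normalized.}\tag{2}$$

**Lemma 2.** *Let $Y$ be uniform on a symmetric convex body, and let $Z=Y+\sqrt\xi\,G$ with $G$ an independent standard Gaussian vector. Put $\hat Y=\mathbb E[Y|Z]$ and $R=\mathrm{Cov}(Y-\hat Y)$.*

(i) *There is a random matrix $T=T(Y,Z)$ with $0\preceq T\preceq\xi\mathrm I$ and $\mathbb ET=R$ such that, for every Lipschitz map $g$,*
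$$\mathbb E\big[\langle Y-\hat Y,g(Y)\rangle\,\big|\,Z\big]=\mathbb E\big[\mathrm{tr}(T\,\nabla g(Y))\,\big|\,Z\big].$$
*The map $g$ may depend on $Z$.*

(ii) *If $\mathrm{Cov}(Y)=\mathrm I$ and $\xi=1$, then $R\succeq(\kappa+2)^{-1}\mathrm I$.*

**Proposition 2.** *Let $B$ be normalized. Let $F=\varphi(U)$, where $U$ has an even log-concave density in any dimension, $\mathrm{Cov}(U)\preceq\mathrm I$, and $\varphi$ is odd and $1$-Lipschitz. Then, for an absolute constant $C_1$ and every integer $j\ge1$,*
$$\mathbb E\,\mathrm{dist}(F,C_1jB)^2\le4^{-j}\,\mathbb E|F|^2.$$

The proofs are in Appendices A.3 and A.4.

**Remark 1.** For a standard Gaussian $F$, a stronger estimate follows from Brazitikos [3, Corollary 1.3]. Gaussian observations and averages of independent copies are used there too, and Lemma 2(ii) is a form of the contraction estimate recalled in [3, Lemma 3.1]. The point of Proposition 2 is that $\varphi$ may be nonlinear and that the error is relative to $\mathbb E|F|^2$. In our application this quantity is of order $p$, which can be far smaller than $N$.

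## 3. TWO ELEMENTARY DICTIONARIES

The first dictionary removes large variances.

**Lemma 3.** *Let $w$ be a random vector, let $\lambda_i$ be the eigenvalues of $\mathbb E\,ww^{\mathsf T}$, and let $m\ge1$. Put $\Omega=\sum_{\lambda_i>1}\log(3\sqrt{\lambda_i})$. There are at most $1+4\Omega/L_m$ mutually orthogonal subspaces, called blocks, and at most $m$ unit vectors in each, with the following property. The best approximation of $w$ using one of these vectors from each block has mean square error at most $\sum_i\min\{\lambda_i,1\}$.*

*Proof.* Work in an eigenbasis. The coordinates with $\lambda_i\le1$ are approximated by zero. Give each other coordinate the weight $\log(3\sqrt{\lambda_i})>1$. Group these coordinates in order, starting a new block whenever the total weight would exceed $\log m$. Each block is then a singleton or has weight at most $\log m$.

Two consecutive blocks have total weight greater than $\log m$. For $m\ge3$ there are thus at most $1+2\Omega/\log m$ blocks. For $m\le2$ there are at most $\Omega$. Both bounds imply the stated count.

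A singleton is represented exactly by its coordinate vector. For any other block $J$, the ellipsoid $\{\sum_{i\in J}x_i^2/\lambda_i\le1\}$ contains the unit ball. By comparing volumes, it has a $1$-net with at most $\prod_{i\in J}3\sqrt{\lambda_i}\le m$ points. By homogeneity, each $x\in\mathbb R^J$ is within distance $(\sum_{i\in J}x_i^2/\lambda_i)^{1/2}$ of a multiple of a net point. The mean square error on $J$ is therefore at most $\#J$. Finally, normalize the nonzero net points. □

The second dictionary turns a given vector into a Gaussian one. Its division into sections is that of sparse regression codes [18].

**Lemma 4.** *Let $H$ be a subspace and $k,m\ge1$. Draw $3km$ independent standard Gaussian vectors in $H$. For each $w\in H$ there is a combination $v$ of $k$ of them such that*
$$w-v=\rho\,G',\qquad\mathbb E\rho^2\le\frac{C|w|^2}{kL_m},$$
*where $G'$ is a standard Gaussian vector in a subspace of $H$, independent of the scalar $\rho$. If $B$ is normalized and $j\ge1$, then $w=v+b+w'$ with*
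$$\mathbb E\|b\|_B^2\le\frac{C_2\,j^2|w|^2}{kL_m},\qquad\mathbb E|w'|^2\le\frac{C_2\,4^{-j}\dim(H)\,|w|^2}{kL_m}.\tag{3}$$

*Proof.* Assume $w\ne0$. Split the vectors into $k$ sections of size $3m$. In section $i$, select the vector $a_i$ for which $\zeta_i=\langle a_i,w\rangle/|w|$ has the largest modulus. Put $\Xi^2=\sum\zeta_i^2$ and $v=|w|\,\Xi^{-2}\sum\zeta_ia_i$.

The components orthogonal to $w$ are independent of the components along $w$, which alone determine the selection. Hence $w-v=\rho G'$, where $\rho=|w|/\Xi$ and $G'$ is standard Gaussian in $H\cap w^\perp$ and independent of $\rho$.

By convexity, $\mathbb E\,\Xi^{-2}\le k^{-1}\mathbb E\zeta_1^{-2}$. A standard normal variable $g$ satisfies $\mathbb P(|g|\le s)\le s$ and $\mathbb P(|g|>\sqrt{L_m})\ge cm^{-2/3}$. Therefore
$$\mathbb E\zeta_1^{-2}=\int_0^\infty\frac2{s^3}\,\mathbb P(|g|\le s)^{3m}\,ds\le\frac1{L_m}+2\sqrt{L_m}\,(1-cm^{-2/3})^{3m-3}\le\frac C{L_m}.$$

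For (3), let $\pi$ be the Euclidean projection onto $C_1jB$. Put $b=\rho\,\pi(G')$ and $w'=\rho\,(G'-\pi(G'))$, and apply Proposition 2 to $G'$. □

By conditioning, the lemma also applies to a random $w$ independent of the Gaussian vectors, with $\mathbb E|w|^2$ in place of $|w|^2$.

## 4. DICTIONARIES ATTAINING THE FIRST MOMENT BOUND

We now build a dictionary from a single tube.

**Proposition 3.** *There is an absolute integer $C_0$ with the following property. Let $1\le K\le N$ and $m\ge1$. Suppose that a subspace $E$ of dimension at most $K$ satisfies $\mu(E^\tau)\ge(em)^{-2K}$. Put*
$$\ell=\min\{\log(16N/K),\ eT_2,\ eKL_m\}.$$
*Then some dictionary $A$ with at most $C_0Km$ columns satisfies*
$$\big(\mathbb E\,\sigma_{C_0K}(d,A)^2\big)^{1/2}\le C\tau\log\ell.$$

*Proof.* Put $p=2KL_m$. The statement is invariant under linear changes of coordinates, so we may assume that $\mathrm{Cov}(d)=\mathrm I$.

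*Step 1: decomposition of the datum.* Let $V$ be the difference between $d$ and its Euclidean projection onto $E^\tau$. It is an odd $1$-Lipschitz function of $d$. By Proposition 1, $\mathbb E|V|^2\le Cp$.

Let $S$ be the covariance of the uniform law on $D\cap E^\tau$. Let $H$ be spanned by its eigenvectors with $s_i<1/\alpha$. Since $\log\alpha\ge4$, Lemma 1 gives $\dim H\le p$. The set $B=S^{-1/2}E^\tau$ is normalized, and
$$S^{-1/2}d\in B+F+w,\qquad F=S^{-1/2}P_{H^\perp}V,\qquad w=S^{-1/2}P_HV\in H,$$
where $P_H$ denotes the orthogonal projection onto $H$. We approximate $F+w$ in the gauge $\|\cdot\|_B$.

*Step 2: reduction of the Euclidean error.* Take $j=\lceil\log_2\ell\rceil$. The vector $F$ is an odd $\sqrt\alpha$-Lipschitz function of $d$, and $\mathbb E|F|^2\le Cp$. Proposition 2, applied to $F/\sqrt\alpha$, gives
$$F=b'+F',\qquad\|b'\|_B\le C\log\ell,\qquad\mathbb E|F'|^2\le Cp/\ell^2.$$

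Next, let $S_H\preceq\mathrm I$ be the restriction of $S$ to $H$, and let $\Gamma$ be the covariance of $P_HV$ on $H$. By Lemma 1, the eigenvalues $\lambda_i$ of $\mathbb E\,ww^{\mathsf T}$ satisfy
$$\sum_i\log(1+\lambda_i)=\log\det(S_H+\Gamma)-\log\det S_H\le\mathrm{tr}\,\Gamma+4p\le Cp.$$
Since $3\sqrt\lambda\le(1+\lambda)^2$ for $\lambda\ge1$, Lemma 3 applies in $H$ with $\Omega\le Cp$. Using $CK$ terms among $CKm$ vectors, it leaves a residual in $H$ of mean square at most $\dim H\le p$.

Apply (3) to this residual, in the subspace $H$, with $k=K$ and the same $j$. Altogether, $w$ is the sum of a combination of $CK$ vectors and of $b''+w'$, where
$$\mathbb E\|b''\|_B^2\le C\log^2\ell,\qquad\mathbb E|w'|^2\le Cp/\ell^2.$$
It remains to approximate $r_0=F'+w'$, which satisfies
$$\mathbb E|r_0|^2\le Cp/\ell^2.\tag{4}$$

*Step 3: removal of $r_0$.* We show that $4K$ further terms, among $12Km$ vectors, approximate $r_0$ with mean square $\|\cdot\|_B$-error at most $C$. There are three cases.

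If $\ell=eKL_m$, no term is needed, by (2) and (4).

If $\ell=eT_2$, note that $\|\cdot\|_B$ is a quotient of the fidelity norm, up to a linear map. Its type 2 constant is therefore at most $T_2$. Let $Y_1,Y_2,\dots$ be independent and uniform on $S^{-1/2}(D\cap E^\tau)\subset B$. Then $\mathbb E\|n^{-1/2}\sum_{i\le n}Y_i\|_B^2\le T_2^2$. By the central limit theorem, $\mathbb E\|G\|_B^2\le T_2^2$ for a standard Gaussian vector $G$. By Jensen's inequality, the same holds for a standard Gaussian vector in any subspace. The first part of Lemma 4, in $\mathbb R^N$ and with $k=K$, now leaves a mean square error at most $CT_2^2/\ell^2\le C$.

If $\ell=\log(16N/K)$, put $n=\lceil\log_2K\rceil$ and $k_i=\lceil2^{-i}K\rceil$ for $0\le i\le n$. Then $\sum k_i\le4K$. Let $j_i$ be the least positive integer with $C_24^{-j_i}N/k_i\le1/8$, so that $j_i\le C\ell(1+i)$.

For $i=0,\dots,n$ in turn, apply (3) to $r_i$ in $\mathbb R^N$, with parameters $k_i,j_i$ and fresh Gaussian vectors. This gives $r_i=v_i+b_i+r_{i+1}$, where
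$$\mathbb E|r_{i+1}|^2\le\frac{\mathbb E|r_i|^2}{8L_m},\qquad\mathbb E\|b_i\|_B^2\le\frac{C\ell^2(1+i)^2\,2^i}{KL_m}\cdot\frac{p}{8^i\ell^2}\le\frac{C(1+i)^2}{4^{i}}.$$
The square roots of the last bounds are summable. Moreover, by (2),
$$\mathbb E\|r_{n+1}\|_B^2\le Cp\,(8L_m)^{-n-1}\le C.$$

*Step 4: conclusion.* By Minkowski's inequality, $S^{-1/2}d$ is approximated by $CK$ terms among $CKm$ vectors, with mean square $\|\cdot\|_B$-error at most $C\log^2\ell$. The Gaussian vectors are independent of $d$, so we may fix a realization for which this bound holds.

Multiply all the vectors by $S^{1/2}$ and append a basis of $E$. Since $\min_{y\in E}\|x-y\|=\tau\|S^{-1/2}x\|_B$, the resulting dictionary has the required properties. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all norms $\delta$ and $\|\cdot\|$ on $\mathbb R^N$, all $\theta>0$ and all $1\le K\le\min\{M,N\}$,*
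$$\frac{\mathrm{err}\big(CK,\max\{M,CK\}\big)}{C\Lambda}\ \le\ \tau_*(K,M)\ \le\ \sqrt2\,\mathrm{err}(K,M).$$

*Proof.* If $\tau>\sqrt2\,\mathrm{err}(K,M)$, Chebyshev's inequality gives a dictionary with $\mathbb P(\mathrm{val}(\mathscr P_d)\le K)\ge1/2$. By (1), $\tau_*(K,M)\le\tau$. This proves the right inequality.

For the left one, let $\tau$ satisfy $\binom MKw_K(\tau)\ge1/2$. Since $KL\ge1$, some subspace $E$ of dimension $K$ satisfies
$$\mu(E^\tau)\ge e^{-2KL}.\tag{5}$$
For an integer $t\ge1$, put $m=\max\{1,\lfloor M/(tK)\rfloor\}$. Then $m\le M/K\le2tm$, and hence
$$tKm\le\max\{M,tK\},\qquad L_m\le L\le(1+\log2t)L_m.\tag{6}$$

Choose an absolute integer $s\ge1+\log(2C_0s)$, and take $t=C_0s$. If $sK>N$, a basis of $\mathbb R^N$ gives zero error. Otherwise, (5) and (6) give $\mu(E^\tau)\ge(em)^{-2sK}$. Proposition 3, with $sK$ in place of $K$, provides at most $tKm$ columns whose $tK$-term approximations have root mean square error at most $C\Lambda\tau$. Let $\tau$ decrease to $\tau_*(K,M)$. □

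**Remark 2.** Once the dictionary is built, the approximation above needs no search among supports. It uses one inner product per column, $O(\log 2K)$ projections onto convex sets, and one best approximation from $E$.

## 5. STATISTICAL CONSEQUENCES

The first moment bound locates the transition in the law of $\mathrm{val}(\mathscr P_d)$ for the best dictionary.

**Corollary 1.** *Let $\tau>0$ and $1\le K\le\min\{M,N\}$.*

(i) *If $\binom MKw_K(\tau)<1/2$, every dictionary with $M$ columns satisfies $\mathbb P(\mathrm{val}(\mathscr P_d)\le K)<1/2$ at tolerance $\tau$.*

(ii) *Otherwise, there is a dictionary with at most $\max\{M,CK\}$ columns such that, for every $t\ge1$,*
$$\mathbb P(\mathrm{val}(\mathscr P_d)\le CK)\ge1-t^{-2}\quad\text{at tolerance }Ct\Lambda\tau.$$

*Proof.* Assertion (i) is (1). For (ii), apply Chebyshev's inequality to the dictionary built in the proof of Theorem 1. □

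**Remark 3.** Only (5) is used in (ii). Its conclusion therefore holds as soon as some dictionary with $M$ columns gives a $K$-sparse solution with probability $e^{-KL}$. It also holds as soon as $\mathbb P(\|d\|\le\tau)\ge e^{-2KL}$. Such an amplification fails for general laws, as one sees by placing a mass $e^{-KL}$ at the origin.

**Corollary 2.** *For $1\le K\le\min\{M,N\}$, there is a subspace $E'$ of dimension at most $CK\log(eM/K)$ such that*
$$\Big(\mathbb E\min_{y\in E'}\|d-y\|^2\Big)^{1/2}\le C\Lambda\,\mathrm{err}(K,M).$$

*Proof.* We may assume that $\lceil KL\rceil<N$. Then $\tau_*(K,M)>0$, and (5) holds with $\tau=2\tau_*(K,M)\le3\,\mathrm{err}(K,M)$. Apply Proposition 3 with $m=1$ and with $\lceil KL\rceil$ in place of $K$. Let $E'$ be the span of all the columns. □

## 6. ILLUSTRATION: THREE METHODS FOR THE EUCLIDEAN FIDELITY NORM

Let $\|\cdot\|=|\cdot|$, with $\delta$ still arbitrary. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma=\mathrm{Cov}(d)$, and put
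$$\Delta(K,p)=\min\Big\{\sum_{i>K}\lambda_ie^{-t_i}:\ t_i\ge0,\ \sum_{i>K}t_i\le p\Big\}.$$
In particular, $\Delta(K,0)$ is the mean square error of the first $K$ principal components.

We compare $(\mathscr P_d)$ with two algorithms. For a dictionary with unit columns, *Orthogonal Matching Pursuit* [15] repeatedly selects a column having the largest absolute inner product with the residual, and projects $d$ onto the span of the selected columns. *Basis Pursuit Denoising* [5] solves, for a fixed $\gamma>0$,
$$\text{minimize }\ \tfrac12|Au-d|^2+\gamma\sum_i|u_i|.\tag{7}$$

**Theorem 2.** *Let $1\le K<N$ and $M\ge K$.*

(i) *We have $\mathrm{err}(K,M)^2\ge c\,\Delta(K,8KL)$.*

(ii) *There is a dictionary with at most $\max\{M,CK\}$ unit columns for which $CK$ steps of Orthogonal Matching Pursuit leave a mean square error at most $C\,\Delta(K,8KL)$.*

(iii) *Let $A$ be a dictionary of any size and let $\gamma>0$. If a measurable solution $u(d)$ of (7) satisfies $\mathbb E\,\ell_0(u(d))\le K$, then*
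$$\mathbb E|d-Au(d)|^2\ge c\,\Delta(CK,0).$$

The proof is in Appendix A.5. Assertion (iii) is sharp up to the constants: take the first $K$ eigenvectors as columns and let $\gamma\to0$. It concerns the solution of (7) itself, without a least squares refit on its support.

Two examples show the size of the gap.

- Let $\Sigma=\lambda\mathrm I$, as happens when $\delta$ is any $\ell_q$ norm. Then $\Delta(K,p)=\lambda(N-K)e^{-p/(N-K)}$. Fix a sufficiently small relative error, and let $N\le M\le e^N$. With the best dictionary, $(\mathscr P_d)$ and Orthogonal Matching Pursuit need on the order of $N/\log(eM/N)$ terms. With every dictionary, (7) needs on the order of $N$ terms. This also shows that the logarithm in Corollary 2 cannot be removed.

- Let $\lambda_i=i^{-2s-1}$ with $s>0$, and let $KL/N$ be small. Up to constants depending on $s$, the optimal error is $(K\log(eM/K))^{-s}$, whereas the best error of (7) is $K^{-s}$.

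## 7. CONCLUSION AND PERSPECTIVES

The tube volumes of [12] describe sparse approximation well beyond the limit $\tau/\theta\to0$. For any two norms, they determine the performance of the best dictionary, up to a constant factor in sparsity and a factor $C\Lambda$ in tolerance. Three questions remain open.

- We have not shown that $\Lambda$ can be replaced by an absolute constant for all fidelity norms, and we have no example in which it is needed. It arises only in Step 2 of Proposition 3.
- Our constants are large. Sharp constants would presumably require a finer construction.
- The proof of Theorem 2(iii) uses orthogonal projections. It does not cover $\ell_1$ penalization with other fidelity norms.

## APPENDIX

### A.1. Proof of Lemma 1

Consider either of the two sums. Let $H$ be the span of the corresponding eigenvectors, $n$ its dimension, and $P$ the product of the corresponding $s_i$. Let $f$ and $g$ be the marginal densities on $H$ of the uniform laws on $D$ and on $D\cap B$. They are even and log-concave, and $g\le e^pf$.

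For the first sum, (Q2) gives $\kappa_0^{-n}P^{-1/2}\le g(0)\le e^p\kappa_0^n$.

For the second, log-concavity gives $\sqrt{f(x)f(0)}\le f(x/2)$, so that $\int\sqrt f\le2^nf(0)^{-1/2}$. Hence
$$1=\Big(\int g\Big)^2\le e^pg(0)\Big(\int\sqrt f\Big)^2\le e^p4^n\frac{g(0)}{f(0)}\le e^p(2\kappa_0)^{2n}P^{-1/2}.$$

In both cases $|\log P|\le2p+\frac n2\log\alpha$. Since $n\log\alpha\le|\log P|$, we obtain $|\log P|\le4p$. □

### A.2. Proof of Proposition 1

The function $f=\mathrm{dist}(\cdot,B)^2$ is even and convex, and $|\nabla f|^2=4f$. For $t\ge0$ and a symmetric matrix $Q\succeq0$, define
$$\Psi(t,Q)=-\log\mathbb E\,e^{-tf(d)-\langle Qd,d\rangle}-\alpha\,\mathrm{tr}\,Q,\qquad\Phi(t)=\sup_{Q\succeq0}\Psi(t,Q).$$

*Upper bound on $\Phi$.* Let $Y$ be uniform on $D\cap B$. Since $f$ vanishes on $B$,
$$\Psi(t,Q)\le p-\log\mathbb E\,e^{-\langle QY,Y\rangle}-\alpha\,\mathrm{tr}\,Q.$$
Let $H$ be spanned by the eigenvectors of $S$ with $s_i>\alpha$. Put $Z=P_HY+G$, where $G$ is an independent standard Gaussian vector in $H$.

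The function $z\mapsto\mathbb E\,e^{-\langle Q(Y-z),Y-z\rangle}$ is even and log-concave, so it is largest at $z=0$. Let $\nu$ be the law of $Y$, and $\nu_z$ its conditional law given $Z=z$. The Gibbs variational inequality gives, for every $z$,
$$-\log\mathbb E\,e^{-\langle QY,Y\rangle}\le-\log\mathbb E\,e^{-\langle Q(Y-z),Y-z\rangle}\le\mathrm{KL}(\nu_z\|\nu)+\int\langle Q(y-z),y-z\rangle\,d\nu_z(y).$$

Average over $Z$. The first term becomes the mutual information $I(Y;Z)$, which is at most $\frac12\sum_{s_i>\alpha}\log(1+s_i)\le4p$ by Lemma 1. The second is at most $\alpha\,\mathrm{tr}\,Q$, because $Y-Z=P_{H^\perp}Y-G$ is centered with covariance at most $\alpha\mathrm I$. Therefore
$$\Phi(t)\le5p\qquad\text{for all }t\ge0.\tag{8}$$

*Lower bound on $\Phi$.* Jensen's inequality gives $\Psi(t,Q)\le t\,\mathbb Ef(d)-(\alpha-1)\mathrm{tr}\,Q$. Hence $\Phi(0)=0$, and the supremum defining $\Phi(t)$ is attained at some $Q_t$.

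Let $\mu_t$ be the probability measure proportional to $e^{-tf(x)-\langle Q_tx,x\rangle}\,d\mu(x)$. It is even and log-concave. The derivative of $\Psi(t,\cdot)$ at $Q_t$ in any direction $vv^{\mathsf T}$ is nonpositive, which means that $\mathrm{Cov}(\mu_t)\preceq\alpha\mathrm I$. By (Q1),
$$\mathrm{Var}_{\mu_t}f\le4\alpha\kappa\,\mathbb E_{\mu_t}f.\tag{9}$$

The function $\Psi$ is jointly concave, so $\Phi$ is concave. Since $f$ is bounded on $D$, the first two derivatives of $\Psi(\cdot,Q)$ are bounded uniformly in $Q$. Thus $\Phi$ is also Lipschitz and semiconvex. It follows that $\Phi$ is differentiable and that $\Phi'$ is Lipschitz.

For $t>0$, the smooth function $\Psi(\cdot,Q_t)$ touches $\Phi$ from below at $t$. Hence $\Phi'(t)=\mathbb E_{\mu_t}f$ and, by (9), for almost every $t$,
$$\Phi''(t)\ge-\mathrm{Var}_{\mu_t}f\ge-4\alpha\kappa\,\Phi'(t).$$
Also $\Phi\ge\Psi(\cdot,0)$ with equality at $0$, so $\Phi'(0^+)\ge\mathbb Ef(d)$. Consequently $\Phi'(t)\ge e^{-4\alpha\kappa t}\,\mathbb Ef(d)$. Integrating over $(0,\infty)$ and using (8) gives $\mathbb Ef(d)\le20\alpha\kappa p$. □

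### A.3. Proof of Lemma 2

*Assertion (i).* Given $Z=z$, the law of $Y$ is a Gaussian law of covariance $\xi\mathrm I$ conditioned on the body. Apply (Q3) to it. For each $z$, the admissible kernels form a nonempty weakly compact subset of $L^2$ of the body. This set has a closed graph in $z$, so $T$ can be chosen jointly measurable. Taking $g$ linear gives $\mathbb E[T|Z]=\mathrm{Cov}(Y|Z)$, and hence $\mathbb ET=R$.

*Assertion (ii).* The Jacobian of $z\mapsto\mathbb E[Y|Z=z]$ is $\mathrm{Cov}(Y|Z=z)$, which lies between $0$ and $\mathrm I$ by (i). Poincaré constants are subadditive under independent sums, so that of $Z$ is at most $\kappa+1$. For every vector $v$,
$$|v|^2-\langle Rv,v\rangle=\mathrm{Var}\langle v,\hat Y\rangle\le(\kappa+1)\,\mathbb E|\mathrm{Cov}(Y|Z)v|^2\le(\kappa+1)\langle Rv,v\rangle.\qquad\square$$

### A.4. Proof of Proposition 2

It suffices to treat $j=1$. Indeed, if $\pi$ is the projection onto $C_1B$, then $x\mapsto x-\pi(x)$ is odd and $1$-Lipschitz. The result can thus be applied again to $F-\pi(F)$, and so on.

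Let $Y\in B$ be uniform on a symmetric convex body, with covariance $\mathrm I$. Take $n$ independent copies $(Y_i,\hat Y_i,T_i)$ of the objects of Lemma 2, with $\xi=1$, independent of $F$. The absolute integer $n$ is chosen below. Put
$$X=\sum_{i=1}^n(Y_i-\hat Y_i),\qquad\bar T=\frac1n\sum_{i=1}^nT_i,\qquad C_1=4n+1.$$
Then $X\in2nB$, $\mathbb EX=0$, $0\preceq\bar T\preceq\mathrm I$ and $\mathbb E(\bar T-R)^2\preceq\mathrm I/n$.

Let $W$ be the convolution of $\frac12\mathrm{dist}(\cdot,C_1B)^2$ with a smooth even probability density compactly supported in $B$. The function $W$ is smooth and convex, it vanishes on $4nB$, and $0\preceq\nabla^2W\preceq\mathrm I$. By Jensen's inequality, $W\ge\frac12\mathrm{dist}(\cdot,C_1B)^2$. In particular $\nabla W=0$ on $4nB$, and
$$W(x+y)\le\tfrac12|y|^2,\qquad|\nabla W(x+y)|\le|y|\qquad\text{for }x\in4nB.\tag{10}$$

Write $v^2=\mathbb E|F|^2$ and $\mathcal H=\nabla^2W(X+F)$. Apply Lemma 2(i) to each summand of $X$, with the other summands and $F$ held fixed. Convexity and (10) then give
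$$n\,\mathbb E\,\mathrm{tr}(\bar T\mathcal H)=\mathbb E\langle X,\nabla W(X+F)\rangle\le\mathbb E\,W(2X+F)\le\tfrac12v^2.\tag{11}$$

Let $g=\nabla W(X+F)-\mathbb E_F\nabla W(X+F)$, where $\mathbb E_F$ integrates over $F$ only. By (10), $\mathbb E|g|^2\le v^2$. Apply (Q1), conditionally on $(X,\bar T)$, to each coordinate of $\bar T\,\nabla W(X+\varphi(U))$. Since $\bar T$ and $\mathcal H$ lie between $0$ and $\mathrm I$, (11) yields
$$\mathbb E|\bar Tg|^2\le\kappa\,\mathbb E\,\mathrm{tr}(\bar T\mathcal H^2\bar T)\le\kappa\,\mathbb E\,\mathrm{tr}(\bar T\mathcal H)\le\frac{\kappa v^2}{2n}.$$

Put $\tilde F=R^{-1}F$. Lemma 2(ii) and independence give
$$\mathbb E|\tilde F|^2\le(\kappa+2)^2v^2,\qquad\mathbb E|(R-\bar T)\tilde F|^2\le(\kappa+2)^2v^2/n.$$

We now use in turn Jensen's inequality, convexity with $W(X)=0$, the identity $\mathbb EF=0$, and the Cauchy–Schwarz inequality:
$$\begin{aligned}\mathbb E\,W(F)&\le\mathbb E\,W(X+F)\le\mathbb E\langle F,\nabla W(X+F)\rangle=\mathbb E\langle F,g\rangle\\&=\mathbb E\langle\tilde F,\bar Tg\rangle+\mathbb E\langle(R-\bar T)\tilde F,g\rangle\le\frac{(\kappa+2)(\sqrt\kappa+1)}{\sqrt n}\,v^2.\end{aligned}$$
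Choose $n$ so that the last coefficient is at most $1/8$. Then $\mathbb E\,\mathrm{dist}(F,C_1B)^2\le2\,\mathbb E\,W(F)\le v^2/4$. □

### A.5. Proof of Theorem 2

*Assertion (i).* Let $\tau>\tau_*(K,M)$ and take $E$ as in (5). Let $S$ be the covariance of the uniform law on $D\cap E^\tau$. The trace of its compression to $E^\perp$ is at most $\tau^2$. Using the functional calculus, define
$$S'=\Sigma^{1/2}\min\{\alpha\,\Sigma^{-1/2}S\Sigma^{-1/2},\,1\}\,\Sigma^{1/2}.$$
Then $S'\preceq\alpha S$ and $S'\preceq\Sigma$. By Lemma 1 with $p=2KL$, we have $\log(\det\Sigma/\det S')\le8KL$.

The eigenvalues of $S'$ relative to $\Sigma$ lie in $(0,1]$. By interlacing, the same determinant bound therefore holds for the compressions of $S'$ and $\Sigma$ to $E^\perp$.

Let $x_i\le y_i$ be the eigenvalues of these two compressions, in decreasing order. The numbers $t_{K+i}=\log(y_i/x_i)$ are nonnegative and have sum at most $8KL$. Interlacing also gives $y_i\ge\lambda_{K+i}$. Hence
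$$\alpha\tau^2\ge\sum_ix_i\ge\Delta(K,8KL).$$
The right inequality of Theorem 1 concludes the proof of (i).

*Assertion (ii).* The minimum defining $\Delta=\Delta(K,8KL)$ is attained at $t_i=\max\{\log(\lambda_i/\xi),0\}$ for some $\xi>0$. Thus $\Delta=\sum_{i>K}\min\{\lambda_i,\xi\}$.

Make each of the first $K$ eigenvectors a block. Apply Lemma 3 to the remaining coordinates of $d/\sqrt{e\xi}$, with $m$ as in (6). A coordinate contributing to $\Omega$ has $t_i>1$ and weight at most $2t_i$, so $\Omega\le16KL$. For a large absolute $t$, the total number $n$ of blocks satisfies
$$n\le K+1+64K(1+\log2t)\le tK.$$
By (6), there are at most $\max\{M,tK\}$ columns. Let $\varepsilon(d)$ be the squared error of the best approximation using one column from each block. Then $\mathbb E\,\varepsilon(d)\le e\Delta$.

We claim that $2n$ steps of Orthogonal Matching Pursuit leave a squared error at most $2\varepsilon(d)$. Since the blocks are orthogonal, each step changes the residual in one block only. The first visit to a block selects its best column. Hence the repeated visits, taken together, decrease the squared residual by at most $\varepsilon(d)$.

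At least $n$ of the first $2n$ steps are repeated visits, so one of them gains at most $\varepsilon(d)/n$. A step gains at least the squared inner product of its column with the residual. At that moment, all these squared inner products are therefore at most $\varepsilon(d)/n$. The same holds if the algorithm stops earlier because they all vanish.

In each unvisited block, the squared residual then exceeds its one-column optimum by at most $\varepsilon(d)/n$. In each visited block it does not exceed that optimum. Summing over the blocks proves the claim.

*Assertion (iii).* We need the following consequence of (Q2).

**Lemma 5.** *Apply Lemma 2 to $Y=d$. There is an absolute $\eta>0$ such that $\mathrm{tr}\,R\ge\eta\sum_i\min\{\lambda_i,\xi\}$ for every $\xi>0$.*

*Proof.* By scaling, take $\xi=1$, and work in an eigenbasis of $\Sigma$. Put
$$\Sigma_1=\mathrm{diag}(\min\{\lambda_i,1\}),\qquad n=\mathrm{tr}\,\Sigma_1,\qquad P=\prod_{\lambda_i>1}\lambda_i.$$
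Comparison with the best linear estimator gives $R\preceq\Sigma(\Sigma+\mathrm I)^{-1}\preceq\Sigma_1$. Hence $\tilde R=\Sigma_1^{-1/2}R\,\Sigma_1^{-1/2}\preceq\mathrm I$.

Let $j$ be the number of eigenvalues of $\tilde R$ below $2\eta$, and suppose that $j>n/2$. Let $H$ be spanned by the corresponding eigenvectors and by the coordinate vectors with $\lambda_i>1$. Then $\dim H\le j+n\le3j$.

The covariance of $X=P_H\Sigma_1^{-1/2}d$ on $H$ has determinant $P$. That of $X-\mathbb E[X|Z]$ has determinant at most $(2\eta)^j$. Bound the entropy of $X$ from below by (Q2), and its conditional entropy from above by the Gaussian bound. This gives
$$I(d;Z)\ge I(X;Z)\ge\tfrac12\log P+\tfrac j2\log\tfrac1{2\eta}-Cj.$$
On the other hand,
$$I(d;Z)\le\tfrac12\sum_i\log(1+\lambda_i)\le\tfrac12\log P+\tfrac n2\le\tfrac12\log P+j.$$
These bounds are incompatible for a small absolute $\eta$. Thus $j\le n/2$, and
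$$\mathrm{tr}\,R=\mathrm{tr}(\Sigma_1\tilde R)\ge2\eta(n-j)\ge\eta n.\qquad\square$$

We return to (iii). The description of the residual $r(d)=d-Au(d)$ that follows is classical; see [17]. By the optimality conditions of (7), $r(d)$ is the Euclidean projection of $d$ onto $\{x:\|A^{\mathsf T}x\|_\infty\le\gamma\}$. In particular, $r$ is Lipschitz.

Consider the set of data for which $u(d)$ has a given support $J$ and given signs. Let $\Pi_J$ be the orthogonal projection onto the span of the columns indexed by $J$. On this set, $d-r(d)$ lies in that span, and the inner products of $r(d)$ with those columns are constant. Hence $r(d)-(\mathrm I-\Pi_J)d$ is constant there. There are finitely many such sets, so for almost every $d$,
$$\nabla r(d)=\mathrm I-\Pi_{J(d)},\qquad\mathrm{rank}\,\Pi_{J(d)}\le\ell_0(u(d)).$$

Apply Lemma 2(i) with $Y=d$ and $g=r$. Since $T\preceq\xi\mathrm I$,
$$\tfrac12\,\mathrm{tr}\,R+\tfrac12\,\mathbb E|r|^2\ge\mathbb E\langle d-\hat d,r\rangle=\mathbb E\,\mathrm{tr}\big(T(\mathrm I-\Pi_{J(d)})\big)\ge\mathrm{tr}\,R-\xi K.$$
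By Lemma 5, for every $\xi>0$,
$$\mathbb E|r|^2\ge\eta\sum_i\min\{\lambda_i,\xi\}-2\xi K.$$
Put $k=\lceil2K/\eta\rceil$. If $k\ge N$, there is nothing to prove. Otherwise, the choice $\xi=\lambda_k$ gives $\mathbb E|r|^2\ge\eta\sum_{i>k}\lambda_i=\eta\,\Delta(k,0)$. □

## REFERENCES

1. M. Akçakaya and V. Tarokh (2007). Performance bounds on sparse representations using redundant frames. arXiv:cs/0703045.
2. P. Bizeul, B. Klartag, and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
3. S. Brazitikos (2026). A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
4. S. Brazitikos and E. Milman (2026). Thin-shell implies small-ball deviation via Gaussian tilts. arXiv:2608.20816.
5. S.S. Chen, D.L. Donoho, and M.A. Saunders (2001). Atomic decomposition by basis pursuit. *SIAM Rev.* 43:129–159.
6. S. Dereich and M.A. Lifshits (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33:1397–1421.
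7. M. Fathi (2019). Stein kernels and moment maps. *Ann. Probab.* 47:2172–2185.
8. A.K. Fletcher, S. Rangan, V.K. Goyal, and K. Ramchandran (2006). Denoising by sparse approximation: Error bounds based on rate-distortion theory. *EURASIP J. Appl. Signal Process.*, article 26318.
9. H. Jeong and Y.-H. Kim (2009). Sparse linear representation. arXiv:0905.1990.
10. B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
11. W.V. Li and W. Linde (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27:1556–1578.
12. F. Malgouyres and M. Nikolova (2011). Average performance of the sparsest approximation using a general dictionary. *Numer. Funct. Anal. Optim.* 32:768–805.
13. R. Mulayoff and T. Michaeli (2018). On the minimal overcompleteness allowing universal sparse representation. arXiv:1804.04897.
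14. Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima (2015). Sparse approximation based on a random overcomplete basis. arXiv:1510.02189.
15. Y. Pati, R. Rezaiifar, and P. Krishnaprasad (1993). Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition. In *Proc. 27th Asilomar Conference on Signals, Systems, and Computers*, Vol. 1, pp. 40–44.
16. M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6:587–600.
17. R.J. Tibshirani and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40:1198–1232.
18. R. Venkataramanan, T. Sarkar, and S. Tatikonda (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Information Theory* 60:3265–3278.
19. J. Vybíral (2012). Average best $m$-term approximation. *Constr. Approx.* 36:83–115.
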